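# The Least Bias of Bounded Adaptive Filters That Forget at the LMS Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Circular-leaky LMS was designed to keep the weights bounded without biasing them. This paper determines how nearly any algorithm can meet both goals. The regressors are bounded, stationary and ergodic with positive-definite covariance, the measurements lie in $[-1,1]$, the noise has conditional mean zero, and the true taps lie in $[-W,W]$. We consider all filters whose taps never leave $[-H,H]$, where $H>W$, and which forget any past, under every i.i.d. input, as fast as LMS with step-size $\mu$. Their least worst-case asymptotic bias is positive, and as $\mu\to0$ it equals**

$$\exp\Big(-\exp\Big((\pi+o(1))\frac{H-W}{\sqrt{8\mu}}\Big)\Big).$$

**The filter that attains this value does not know the signal statistics and has mean-square deviation $O(\mu)$, but its state is infinite-dimensional. For noise independent of the regressors, the same law holds with the constant determined to within a factor $\pi$. By contrast, with two or more taps, the worst-case bias of circular-leaky and switching-$\sigma$ is at least $W-O(\mu)$.**

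***Index Terms*—Adaptive algorithm, analytic continuation, bias, leakage, lower bound, Lyapunov stability.**

## I. INTRODUCTION

Without sufficient excitation, the weights of the least-mean-squares (LMS) algorithm can drift until they overflow [3]. Leakage stops the drift but biases the estimates [2]. Nascimento and Sayed [1] proposed circular-leaky LMS, which inspects one tap per iteration and shrinks it only when it exceeds a threshold. They proved that this algorithm and a version of switching-$\sigma$ [4] are stable, and they used averaging theory to conclude that both are unbiased. Other ways of reducing the bias of leakage appear in [5], [6].

Averaging fixes the data and lets the step-size tend to zero. It leaves open whether a filter with a given step-size can be both bounded and unbiased, and how small the bias can be if not. The question needs a constraint on memory, since a filter that never forgets can converge to the true weights. We require the filter to forget as fast as LMS does, a property that the algorithms of [1] essentially have.

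Under this constraint we show that the bias cannot vanish, that it can be doubly exponentially small, and that the constant in the double exponent is $\pi/\sqrt8$. Table I compares the possibilities.

**TABLE I.** Worst-case bias under the assumptions of Section II

| Filter | Bounded taps | Forgets every past uniformly | Bias |
|---|---|---|---|
| LMS, $\mu\beta<2$ | no | no | $0$ |
| Clipped growing-window least squares | yes | no | $0$ |
| Smooth circular-leaky or switching-$\sigma$, $M\ge2$ | yes [1] | yes | $\ge W-O(\mu)$ |
| Best possible | yes | yes | $\exp(-e^{(\pi+o(1))(H-W)/\sqrt{8\mu}})$ |

For general stochastic approximation, the bias can be expanded in powers of the step-size and reduced by extrapolation [7], [8]. Those results concern particular recursions. Limits on finite-memory estimation such as [9] concern the mean-square error.

The closest earlier work is on bounded unbiased estimation from coin tosses [10]–[12]. Nacu and Peres [11] proved that a procedure whose sample size has exponential tails has a real-analytic mean. They also gave a bounded approximation of a linear function with exponentially small error. Their analyticity principle is the qualitative reason for our lower bound. The exponential loss of digits when a function is continued along a strip is also known; see Trefethen [13].

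Our contribution is the sharp law and a filter that attains it for any number of taps and unknown, arbitrarily ill-conditioned regressors. We know of no earlier bound of this order in either direction. The construction borrows the products $\prod(1+ia_ky_k)$ from martingale limit theory [14], the idea of changing the target function after each sample from Huber [15], and doubly exponential kernels from quadrature [16].

Section II sets up the problem, and Section III gives an example for the algorithms of [1]. Section IV proves the lower bounds. Section V constructs the matching filter and ends with the main result, Theorem 5. The longer proofs are in the appendices.

## II. MODELS AND ALGORITHM DEFINITIONS

Fix $M\ge1$, $\beta>0$, $0<W<H$ and $K\ge2H$. The samples $(x_k,y_k)$, $k\ge0$, belong to
$$\mathcal Z=\{(x,y)\in\mathbb R^M\times\mathbb R:\ \|x\|^2\le\beta,\ |y|\le1\}.$$
We call the data *admissible* if
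$$y_k=x_k^Tw_*+v_k,\qquad \|w_*\|_\infty\le W,\tag{1}$$
the regressors are stationary and ergodic with $R=\mathrm E\,x_kx_k^T>0$, and $v_k$ has mean zero given all the regressors and $v_0,\dots,v_{k-1}$. This covers tapped delay lines with independent, zero-mean i.i.d. noise.

A *filter* $F$ is any measurable rule that computes $w_k\in\mathbb R^M$ from the first $k$ samples. Its worst-case bias is
$$b(F)=\sup_{\text{admissible data}}\ \limsup_{k\to\infty}\|\mathrm Ew_k-w_*\|_\infty .$$
We impose two properties.

**(P1) Bounded range.** $\|w_k\|_\infty\le H$ for every record of samples from $\mathcal Z$.

**(P2) Forgetting.** Let two copies of the filter process arbitrary records of equal length. Then feed both the same $n\ge0$ i.i.d. samples from any law on $\mathcal Z$ with $\mathrm E\,xx^T\ge\lambda I$. For each tap $j$, the resulting outputs satisfy
$$\mathrm E|w_{(j)}-w'_{(j)}|\le Ke^{-\mu\lambda n}.$$

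The rate $\mu\lambda$ is that of the slowest LMS mode. The law in (P2) need not be admissible, so the filter must also forget while it is driven against its range.

Let $b_*(\mu)$ be the infimum of $b(F)$ over all filters with (P1) and (P2). Property (P2) cannot be dropped. Growing-window least squares clipped to $[-H,H]^M$ is strongly consistent, by the ergodic theorem and the martingale strong law, and so has zero bias.

*Threshold leakage:* The algorithms of [1] start from $w_0=0$ and take the form
$$w_{k+1}=w_k-\mu\ell_k(w_k)+\mu x_k(y_k-x_k^Tw_k).\tag{2}$$
For circular-leaky, $\ell_k(w)=\alpha(|w_{(j)}|)\,w_{(j)}e_j$, where $j=1+(k\bmod M)$ and $e_j$ is a basis vector. For switching-$\sigma$, $\ell_k(w)=\alpha(\|w\|)\,w$. The function $\alpha$ is nondecreasing and at most $\alpha_0$. It vanishes below a threshold $C_1>W$ and is positive above it. This includes both the smooth and the hard-limiting choices in [1].

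Throughout, $C$ denotes constants that depend only on the fixed parameters, and not on $\mu$ or the filter. The phrase "small $\mu$" refers to a threshold of the same kind.

## III. THE BIAS PROBLEM OF THRESHOLD LEAKAGE

### A. Leakage Forgets at the LMS Rate

The stability theorems of [1] supply (P1) for a suitable $H$. Property (P2) then follows.

**Lemma 1 (Forgetting of Smooth Leakage):** Suppose that (2) satisfies (P1), that $s\alpha(s)$ is $\Lambda$-Lipschitz, and that $\mu(\Lambda+\beta)<2$. Then (2) satisfies (P2) with $K=2H\sqrt M$ and with $\mu$ replaced by $\mu'=\mu(1-\mu(\Lambda+\beta)/2)$.

*Proof:* The map $G(w)=\ell_k(w)+x_k(x_k^Tw-y_k)$ is the gradient of a convex function and is $(\Lambda+\beta)$-Lipschitz. With $\Delta=w-w'$, co-coercivity [17, Thm. 2.1.5] gives
$$\|G(w)-G(w')\|^2\le(\Lambda+\beta)\,\Delta^T(G(w)-G(w')).$$
The inner product on the right is at least $(x_k^T\Delta)^2$. Hence $\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-2\mu'(x_k^T\Delta_k)^2$. Take expectations and iterate. ∎

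### B. An Example with Large Bias

Noise along a strongly excited direction can trigger the leakage. The leakage then also shrinks weakly excited directions, which recover very slowly.

**Theorem 1 (Bias of Threshold Leakage):** Let $M\ge2$, $2\mu\alpha_0\le1$ and $2\mu\beta\le1$. Both versions of (2) satisfy
$$b(F)\ge W-\mu\alpha_0C_1 .$$
This holds even if the data are restricted to i.i.d. zero-mean regressors with $R>0$ and independent i.i.d. zero-mean noise.

The proof is in Appendix A. Thus the small-step limit in [1] is not uniform in $R$. For small $\mu$, the worst-case bias is nearly as large as that of the filter $w_k\equiv0$.

## IV. STOCHASTIC PERFORMANCE ANALYSIS: LOWER BOUNDS

We show that (P2) makes the mean response of a filter analytic in a strip of width proportional to $\sqrt\mu$. By (P1), this response differs from the true weight beyond $H$. Analyticity carries a trace of that difference back into $[-W,W]$.

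### A. Continuation Along a Strip

The first lemma is a standard estimate; compare [13, Thm. 4.1].

**Lemma 2 (Loss of Accuracy in a Strip):** Let $g$ be analytic for $|\mathrm{Im}\,s|<h$, with $|g|\le B$ there and $|g|\le b\le B$ on the real interval $[s_0-h,s_0]$. For real $s>s_0$ with $g(s)\ne0$, we have $b>0$ and
$$\ln\frac Bb\le C_0\,e^{\pi(s-s_0)/(2h)}\ln\frac B{|g(s)|},$$
where $C_0$ is an absolute constant.

*Proof:* The map $z=\tanh(\pi(s-s_0)/(4h))$ takes the strip onto the unit disk, and the image of the interval contains $[-\frac12,0]$. Let $\omega$ be the harmonic measure of this slit in the slit disk. It is bounded below for $|z|\le\frac34$. Comparison with $\ln(1/|z|)$ on the remaining annulus gives $\omega(z)\ge(1-|z|)/C_0$.

The two-constants theorem [18, Sec. 4.3] states that $\ln|g|\le\omega\ln b+(1-\omega)\ln B$. Finally, $1-z\ge e^{-\pi(s-s_0)/(2h)}$ for real $s>s_0$. ∎

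For $0\le\delta<1/H$, put $\theta(s)=\sin(\delta s)/\delta$, read as $s$ when $\delta=0$. Let $s_W$ and $s_H$ be the least positive solutions of $\theta(s)=W$ and $\theta(s)=H$. Put $L_\delta=s_H-s_W$, so that $L_\delta\to L_0=H-W$ as $\delta\to0$.

**Lemma 3 (Bounded Analytic Responses):** Let $m$ be analytic for $|\mathrm{Im}\,s|<h$, with
$$|m(s)|\le H+\frac{e^2K}{1-(\mathrm{Im}\,s/h)^2}.\tag{3}$$
Suppose that $|m|\le H$ on the real axis and that $|m-\theta|\le b$ on $[-s_W,s_W]$. Then, for small $h$,
$$b\ge\exp\big(-C\ln(1/h)\,e^{\pi L_\delta/(2h)}\big).$$

*Proof:* Let $g(s)=(m(s)-\theta(s))/(s+i)$ on the strip of half-width $h'=(1-h)h$. There $|\theta(s)|\le2|s|$ and $|s+i|\ge\max\{|s|,\frac12\}$, so $|g|\le B=C/h$. We may assume $b\le1\le B$. We have $|g|\le b$ on $[-s_W,s_W]$. Since $\theta'(s_H)>0$, we also have $|g(s_H+h)|\ge h/C$. Apply Lemma 2 with $s_0=s_W$, and note that $(L_\delta+h)/h'\le L_\delta/h+C$. ∎

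### B. Binary Measurements

Let the regressors be i.i.d. with independent equiprobable entries $\pm\delta$, where $M\delta^2\le\beta$. Then $R=\delta^2I$. Let the samples be independent, with
$$\mathrm P(y_k=\pm1\mid x_k)=\tfrac12(1\pm\theta x_{k,(1)}).\tag{4}$$
These data are admissible, with $w_*=\theta e_1$, when $|\theta|\le W$.

**Theorem 2 (Lower Bound for a Fixed White Input):** Fix $\delta>0$ with $M\delta^2\le\beta$ and $\delta H<1$. For small $\mu$, every filter with (P1) and (P2) satisfies, on the data (4),
$$\sup_{|\theta|\le W}\limsup_{k\to\infty}|\mathrm Ew_{k,(1)}-\theta|\ \ge\ \exp\big(-C\ln(1/\mu)\,e^{\pi L_\delta/\sqrt{8\mu}}\big).$$

*Proof:* Put $n=\lceil1/(\mu\delta^2)\rceil$ and $\kappa=\mu\delta^2n\in[1,2]$. Let $F_k^j$ be the first tap at time $k$ when all but the latest $jn$ samples are replaced by $(0,0)$. Put $G_k^j=F_k^j-F_k^{j-1}$. Then
$$w_{k,(1)}=F_k^0+\sum_{j\ge1}G_k^j ,$$
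where $F_k^0$ is a constant and the sum is finite. The two records that define $G_k^j$ share their latest $(j-1)n$ samples. Under any i.i.d. law on $\mathcal Z$ with $\mathrm E\,xx^T=\delta^2I$, property (P2) therefore gives
$$\mathrm E|G_k^j|\le Ke^{-\kappa(j-1)}.\tag{5}$$

With $\theta=\theta(s)$, one sample has probability
$$P_s(x,y)=2^{-M-1}\big(1+y\,\mathrm{sgn}(x_{(1)})\sin\delta s\big).$$
Thus $m_k(s)=\mathrm Ew_{k,(1)}$ extends to an entire function, and $P_s$ sums to one for complex $s$ also. Write $t=\mathrm{Im}\,s$. The identity
$$|1+\sin\delta s|+|1-\sin\delta s|=2\cosh\delta t$$
shows that $|P_s|$ is $\cosh\delta t$ times a probability law with the same regressor distribution.

Apply (5) to that law. Since $G_k^j$ depends on at most $jn$ samples, we obtain, with $h=\sqrt{2\mu}$ and $|t|<h$,
$$|m_k(s)|\le H+K\sum_{j\ge1}(\cosh\delta t)^{jn}e^{-\kappa(j-1)}\le H+e^2K\sum_{j\ge1}e^{-j(1-t^2/h^2)}.$$
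Here we used $\cosh u\le e^{u^2/2}$. So every $m_k$ satisfies (3). By Montel's theorem, a subsequence converges locally uniformly in the strip. Its limit satisfies the hypotheses of Lemma 3, with $b$ equal to the left side of the claim. ∎

### C. Independent Noise

The noise in (4) depends on the regressor. The next result shows that the obstruction persists when it does not.

**Theorem 3 (Lower Bound for Independent Noise):** Fix $0<\nu<1$. Use the regressors above, $w_*=\theta e_1$, and independent i.i.d. noise with density $\nu^{-1}\cos^2(\pi v/(2\nu))$ on $[-\nu,\nu]$. Let $b$ be the supremum of $\limsup_k|\mathrm Ew_{k,(1)}-\theta|$ over $|\theta|\le W$ and $0<\delta\le\min\{\sqrt{\beta/M},(1-\nu)/W\}$. For small $\mu$, every filter with (P1) and (P2) has
$$b\ge\exp\big(-C\ln(1/\mu)\,e^{\pi^2(H-W)/(\nu\sqrt{8\mu})}\big).$$

The proof is in Appendix B.

## V. A FILTER THAT ATTAINS THE BOUND

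### A. Definition of the Filter

The state is a function $\Phi_k(\xi)$ that estimates $\phi(\xi)=e^{i\xi^Tw_*}$ for all $\xi\in\mathbb R^M$. The update rests on the following identity, valid for real $a$:
$$(1+ia\,x^Tw_*)\int_0^\infty e^{-t}\phi(\xi-tax)\,dt=\phi(\xi).\tag{6}$$
Replacing $x^Tw_*$ by the measurement $y$ preserves the mean, whatever the noise law. We choose $a$ so that $\xi-tax$ tends to be closer to the origin than $\xi$.

Two sets of Fourier coefficients are needed. One turns $\Phi_k$ into a weight estimate. The other expresses low frequencies through higher ones, which prevents the state from winding up. Fix $0<\eta<\min\{1,(H-W)/3\}$ and put
$$h=\sqrt{2(1+\eta)\mu},\qquad \Omega_l=\frac{\pi l}{2(H-\eta)}\ \ (l\text{ odd}),\qquad \omega_l=\frac{\pi l}{W\sqrt M+H+1}\ \ (l\in\mathbb Z).$$

**Lemma 4 (Coefficients):** There are positive constants $\Gamma$, $\sigma\le\frac12$ and $\epsilon<\min\{1,\Omega_1,\omega_1\}$, independent of $\mu$, with $\Gamma\sqrt\epsilon\le\frac12$ and the following property. Put $A=1/(1-\Gamma\epsilon)$. For small $\mu$, there are coefficients $f_l$, continuous functions $c_l(r)$ on $[0,1]$, and a number
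$$b_0\le C\exp\Big(-\tfrac14\,e^{(1-\eta)\pi(H-W-2\eta)/(2h)}\Big)\tag{7}$$
such that
$$\Big|\sum_l f_le^{i\Omega_l\theta}-\theta\Big|\le2Hb_0\qquad(|\theta|\le W),\tag{8}$$
$$A\sum_l|f_l|\,(|\Omega_l|/\epsilon)^\sigma e^{h|\Omega_l|}\le H,\qquad \sum_l|f_l|(1+|\Omega_l|)e^{h|\Omega_l|}\le\Gamma,\tag{9}$$
$$\Big|\sum_lc_l(r)e^{i\omega_ls}-e^{irs}\Big|\le4b_0\qquad(|s|\le W\sqrt M),\tag{10}$$
$$|c_0(r)-1|+\sum_{l\ne0}|c_l(r)|(1+|\omega_l|)e^{h|\omega_l|}\le\Gamma r.\tag{11}$$

The proof is in Appendix C. Now define
$$\rho=\frac{h^2}{2\sigma},\qquad q(r)=\int_0^r\min\{\rho s,h\}\,ds,\qquad V(\xi)=\|\xi\|^\sigma e^{q(\|\xi\|)}.$$
Call $\xi$ *outer* if $\|\xi\|>\epsilon$, and *inner* otherwise. Start with $\Phi_0=1$ at outer points. At every time, the inner values are determined from the outer ones by
$$\Phi_k(ru)=c_0(r)+\sum_{l\ne0}c_l(r)\Phi_k(\omega_lu),\qquad 0\le r\le\epsilon,\ \|u\|=1.\tag{12}$$
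By (11), this gives $\Phi_k(0)=1$. The outer values are updated by
$$\Phi_{k+1}(\xi)=(1+iay_k)\int_0^\infty e^{-t}\Phi_k(\xi-tax_k)\,dt,\qquad a=q'(\|\xi\|)\frac{x_k^T\xi}{\|\xi\|}.\tag{13}$$
The weight estimate is
$$w_{k,(j)}=\mathrm{Re}\sum_lf_l\,\Phi_k(\Omega_le_j).\tag{14}$$

### B. Stability and Steady-State Performance

Two Lyapunov inequalities control the recursion.

**Lemma 5 (One-Step Inequalities):** Let $r=\|\xi\|>0$ and $\|x\|^2\le\beta$. Put $p=x^T\xi/r$, $a=q'(r)p$ and $\xi_t=\xi-tax$. For small $\mu$,
$$(1+a^2)\int_0^\infty e^{-t}e^{2q(\|\xi_t\|)}dt\le e^{2q(r)},\tag{15}$$
$$\sqrt{1+a^2}\int_0^\infty e^{-t}V(\xi_t)\,dt\le(1-\mu p^2)V(\xi).\tag{16}$$

**Theorem 4 (Performance of the Filter):** For small $\mu$, the filter (12)–(14) satisfies (P1), and it satisfies (P2) with $K=2H$. For all admissible data and every tap $j$,
$$\limsup_{k\to\infty}|\mathrm Ew_{k,(j)}-w_{*,(j)}|\le10Hb_0,\qquad \limsup_{k\to\infty}\mathrm E|w_{k,(j)}-w_{*,(j)}|^2\le C\mu .$$
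The constant $C$ and the threshold on $\mu$ may depend on $\eta$, but not on $R$ or on the noise law.

The proofs are in Appendices D and E.

### C. The Least Bias

**Theorem 5 (Least Bias):** For fixed $M\ge1$, $\beta>0$, $0<W<H$ and $K\ge2H$, we have $b_*(\mu)>0$ for every $\mu>0$, and
$$\lim_{\mu\to0}\ \sqrt\mu\,\ln\ln\frac1{b_*(\mu)}=\frac{\pi(H-W)}{\sqrt8}.$$

*Proof:* Theorem 2 gives positivity for small $\mu$. Positivity for all $\mu$ follows because the class of filters shrinks as $\mu$ grows. Theorem 2 also bounds the upper limit by $\pi L_\delta/\sqrt8$; let $\delta\to0$. Theorem 4 and (7) bound the lower limit from below by $(1-\eta)\pi(H-W-2\eta)/\sqrt{8(1+\eta)}$; let $\eta\to0$. ∎

If the data are restricted to independent i.i.d. noise, Theorem 4 still applies. Theorem 3 with $\nu\to1$ then places the lower and upper limits between $\pi(H-W)/\sqrt8$ and $\pi^2(H-W)/\sqrt8$.

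## VI. CONCLUDING REMARKS

Bounded weights, uniform forgetting and exact unbiasedness are incompatible. Theorem 5 quantifies the conflict: to leading order in the double exponent, the least bias depends only on the headroom $H-W$ divided by $\sqrt\mu$. Theorem 1 shows that threshold leakage is far from this limit when the input may be ill-conditioned.

The filter of Section V stores a function and uses exact arithmetic, so it establishes the limit without being a practical replacement for circular-leaky. We have not determined the least bias attainable at the computational cost of LMS, nor the exact constant for independent noise.

## APPENDIX A: PROOF OF THEOREM 1

Take $w_*=W(e_1-e_2)$. For small $a>0$, put $a'=aC_1/(C_1-W)$, and let the noise be $\pm2aC_1$ with equal probabilities. Each regressor is a fair random sign times one of the following:

- $a(e_1+e_2)$, with probability $1-t$; we call this a *frequent* step;
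- a uniformly chosen member of $\{a'(e_1-e_2),a'e_3,\dots,a'e_M\}$, with probability $t$.

Fix $a$ so that the samples lie in $\mathcal Z$. The data are then admissible for $0<t<1$.

Write $u=(w_{(1)}+w_{(2)})/2$ and $d=(w_{(1)}-w_{(2)})/2$, and put $\tau=\mu\alpha_0C_1$. On a frequent step, the LMS term leaves $d$ unchanged and adds $2\mu a^2(\pm C_1-u)$ to $u$, with a fair sign. On any other step it leaves $u$ unchanged, and it either leaves $d$ unchanged or adds $2\mu a'^2(W\pm(C_1-W)-d)$ to it.

The set $\{|u|,|d|\le C_1\}=\{|w_{(1)}|+|w_{(2)}|\le2C_1\}$ is invariant. Indeed, (2) is the average of a pure leakage step and a pure LMS step, each with step-size $2\mu$, and each preserves this convex set.

Let $\Delta u$ and $\Delta d$ be the changes caused by leakage. We claim that frequent steps preserve $\{d\le\tau\}$ and that, whenever $d>\tau$,
$$\Delta d\le0,\qquad|\Delta u|\le(C_1/\tau)|\Delta d|.\tag{A.1}$$
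For switching-$\sigma$ this holds because leakage multiplies $u$ and $d$ by the same factor in $[0,1]$. For circular-leaky, $|\Delta u|=|\Delta d|\le\tau$. Moreover, $d>0$ implies $w_{(1)}>-C_1$ and $w_{(2)}<C_1$. So tap 1 can leak only when positive and tap 2 only when negative, and either event decreases $d$. This proves the claim.

Choose $n_0$ with $2C_1(1-2\mu a^2)^{n_0}\le\tau/4$. Consider $n_0+M$ consecutive frequent steps with target $+C_1$, during which $d>\tau$. Suppose $d$ falls by less than $\tau^2/(4C_1)$ in total. By (A.1), leakage then moves $u$ by less than $\tau/4$. During the last $M$ steps we therefore have $u\ge C_1-\tau/2$, and hence $w_{(1)}\ge C_1+\tau/2$. Tap 1 leaks at one of those steps, and $d$ falls by at least $\mu\tau\,\alpha(C_1+\tau/2)>0$.

In either case, $d$ falls by a fixed amount. Hence there is an $n_1$, independent of $t$, such that any $n_1$ consecutive frequent steps with target $+C_1$ end with $d\le\tau$. For $k\ge Jn_1$, inspection of the latest $J$ blocks of length $n_1$ gives
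$$\mathrm P(d_k>\tau)\le Jn_1t+(1-2^{-n_1})^J .$$
Taking $J$ large and then $t$ small makes $\limsup_k\mathrm Ed_k$ at most $\tau$ plus an arbitrarily small amount. Since $\|\mathrm Ew_k-w_*\|_\infty\ge W-\mathrm Ed_k$, the theorem follows. ∎

## APPENDIX B: PROOF OF THEOREM 3

The square root of the noise density is Lipschitz, compactly supported and piecewise smooth. Its location family is therefore differentiable in quadratic mean, with Fisher information $\mathcal I=\pi^2/\nu^2$. Put $h=\sqrt{2\mu/\mathcal I}$.

Take $\delta_i\to0$ and $n_i=\lceil1/(\mu\delta_i^2)\rceil$. Enumerate the rationals in $[-W,W]$. Choose $k_i\ge in_i$ so that $|\mathrm E_\theta w_{k_i,(1)}-\theta|\le b+1/i$ for the first $i$ of them. Define $F^j_{k_i}$ and $G^j_{k_i}$ as in the proof of Theorem 2. For each real $\theta$, the samples lie in $\mathcal Z$ once $i$ is large, so (5) applies.

By local asymptotic normality [19, Thm. 7.2], the log-likelihood ratio of $\theta$ against $0$ for the latest $jn_i$ samples is, under $\theta=0$,
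$$\theta S_{i,j}-j\theta^2/h^2+o_P(1),\qquad S_{i,j}\Rightarrow N(0,2j/h^2).$$
Pass to a subsequence along which $F^0_{k_i}\to F^0$ and $(G^j_{k_i},S_{i,j})\Rightarrow(G^j,S_j)$ for every $j$. The limiting likelihood ratio has mean one, so the laws are contiguous. Le Cam's third lemma [19, Thm. 6.6] then gives, for bounded continuous $\psi$,
$$\mathrm E_\theta\,\psi(G^j_{k_i})\to\mathrm E\big[\psi(G^j)\,e^{\theta S_j-j\theta^2/h^2}\big].$$

The variables $G^j_{k_i}$ are bounded by $2H$, so we may take $\psi$ to be the identity or the absolute value. The entire function $g_j(s)=\mathrm E[G^je^{sS_j-js^2/h^2}]$ consequently satisfies, by (5),
$$|g_j(\theta+it)|\le e^{jt^2/h^2}\,\mathrm E\big[|G^j|e^{\theta S_j-j\theta^2/h^2}\big]\le Ke^{jt^2/h^2-(j-1)}.$$
Thus $m=F^0+\sum_jg_j$ is analytic for $|\mathrm{Im}\,s|<h$ and satisfies (3).

The bound (5) also controls the tails of the sums uniformly in $i$. Hence $m(\theta)=\lim_i\mathrm E_\theta w_{k_i,(1)}$ for real $\theta$. It follows that $|m|\le H$ on the real axis and, by continuity, that $|m(\theta)-\theta|\le b$ on $[-W,W]$. Apply Lemma 3 with $\delta=0$. ∎

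## APPENDIX C: PROOF OF LEMMA 4

Let $N$ have density proportional to $\exp(-\cosh ct)$, where $c=(1-\eta)\pi/2$, and put $\varphi(\omega)=\mathrm Ee^{i\omega N}$. For $|\mathrm{Im}\,t|\le1$, the modulus of $\exp(-\cosh ct)$ is at most $\exp(-\cos c\cdot\cosh(c\,\mathrm{Re}\,t))$. Moving the contour to $\mathrm{Im}\,t=\pm1$ gives
$$|\varphi(\omega)|\le Ce^{-|\omega|}.\tag{C.1}$$
Also, $\mathrm P(|N|>t)\le C\exp(-e^{ct}/4)$. Hence $b_0=\mathrm P(h|N|>H-W-2\eta)$ satisfies (7).

*Output coefficients:* Put $H'=H-\eta$. Let $T$ be the triangular wave of period $4H'$ that equals $\theta$ on $[-H',H']$. As in the classical proof of Bernstein's inequality, we use the fact that its Fourier coefficients sum in absolute value to its peak:
$$T(\theta)=\sum_{l\text{ odd}}t_le^{i\Omega_l\theta},\qquad|t_l|=\frac{4H'}{\pi^2l^2},\qquad\sum_l|t_l|=H'.$$
Let $U$ be uniform on $[-\eta,\eta]$ and independent of $N$. Define
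$$f_l=t_l\,\frac{\sin\eta\Omega_l}{\eta\Omega_l}\,\varphi(h\Omega_l),\qquad\text{so that}\qquad\sum_lf_le^{i\Omega_l\theta}=\mathrm E\,T(\theta+U+hN).$$
If $|\theta|\le W$ and $h|N|\le H-W-2\eta$, the argument of $T$ lies in its linear range. Symmetry of $U$ and $N$ then gives (8). The second bound in (9) follows from (C.1), with $\Gamma$ large enough.

*Inner coefficients:* Put $S=W\sqrt M+H$. Take a smooth function $0\le\chi\le1$ that equals one on $[-S,S]$ and has support in $(-S-1,S+1)$. For small $h$ and $0\le r\le1$, we have $|\varphi(hr)-1|\le r/2$. Let $g_r$ be the $(2S+2)$-periodic extension of
$$1+\chi(s)\big(e^{irs}/\varphi(hr)-1\big).$$
Define $c_l(r)$ by $\mathrm E\,g_r(s+hN)=\sum_lc_l(r)e^{i\omega_ls}$.

The function $g_r-1$ and its first three derivatives are bounded by $Cr$. Its Fourier coefficients are therefore at most $Cr/(1+|l|^3)$. Together with (C.1), this gives (11) after enlarging $\Gamma$.

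For $|s|\le W\sqrt M$, the variable $g_r(s+hN)-e^{ir(s+hN)}/\varphi(hr)$ vanishes unless $h|N|>H$, and it is always bounded by $4$. Its mean is the difference in (10), which proves (10).

*Choice of $\epsilon$ and $\sigma$:* Choose $\epsilon$ small enough to meet the stated conditions and to give $AH'<H$. Then choose $\sigma\le\frac12$ so small that $A\sum_l|t_l|(|\Omega_l|/\epsilon)^\sigma<H$. As $h\to0$, the factors $|\varphi(h\Omega_l)|e^{h|\Omega_l|}$ stay bounded and tend to one. Dominated convergence gives the first bound in (9). ∎

## APPENDIX D: PROOF OF LEMMA 5

Put $\gamma=q'(r)=\min\{\rho r,h\}$ and $\Delta=\|\xi_t\|-r$. Note that $h^2\le\rho$. We have $|\Delta|\le t|a|\sqrt\beta$ and
$$\Delta\le\frac{\|\xi_t\|^2-r^2}{2r}\le-\gamma p^2\big(t-\tfrac12\rho\beta t^2\big).$$
Since $q'$ is $\rho$-Lipschitz,
$$q(r+\Delta)-q(r)\le\gamma\Delta+\tfrac12\rho\Delta^2\le-a^2(t-\rho\beta t^2).$$

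For $(j,s)=(2,0)$ or $(1,\sigma)$, define
$$X_t=j\big(q(r+\Delta)-q(r)\big)+s\Delta/r,\qquad Q=ja^2+s\gamma p^2/r .$$
Then $X_t\le-Q(t-\rho\beta t^2)$ and $Q\le3\rho\beta$. Since $q$ is $h$-Lipschitz,
$$X_t^2\le2t^2\beta a^2(j^2h^2+s^2/r^2)\le4\rho\beta Qt^2 .$$
Put $\kappa=34\rho\beta$. Take $\mu$ so small that $(1-2\kappa)(1+\eta)\ge1$. Then $\kappa<\frac12$ and $|X_t|\le t/2$. The inequality $e^X\le1+X+\frac12X^2e^{|X|}$ yields
$$\int_0^\infty e^{-t}e^{X_t}dt\le1-Q+2\rho\beta Q+32\rho\beta Q=1-(1-\kappa)Q .$$

For $(j,s)=(2,0)$, multiplication by $1+a^2$ gives (15).

For $(j,s)=(1,\sigma)$, we have $V(\xi_t)\le e^{X_t}V(\xi)$. Using $\sqrt{1+a^2}\le1+a^2/2$, the left side of (16) divided by $V(\xi)$ is at most
$$1+\frac{a^2}2-(1-\kappa)Q\ \le\ 1-(1-2\kappa)\,p^2\Big(\frac{\gamma^2}2+\frac{\sigma\gamma}r\Big).$$
Whether $\gamma=h$ or $\gamma=\rho r$, the last bracket is at least $h^2/2=(1+\eta)\mu$. This proves (16). ∎

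## APPENDIX E: PROOF OF THEOREM 4

We write $e^q$ for $e^{q(\|\xi\|)}$ and use $q(r)\le hr$ and $|1+iay_k|\le\sqrt{1+a^2}$ throughout. By (15) and the Cauchy–Schwarz inequality, the update (13) preserves any bound of the form (constant)$\,\cdot\,e^q$.

Call $D_k$ *homogeneous* if it obeys (13), and obeys (12) with the term $c_0$ removed. By (11) and $\Gamma r\le\frac12r^\sigma$ for $r\le\epsilon$,
$$\begin{aligned}|D_k|\le e^q\text{ at outer points}&\ \Longrightarrow\ |D_k|\le\tfrac12\text{ at inner points},\\ |D_k|\le V\text{ at outer points}&\ \Longrightarrow\ |D_k|\le\tfrac12V\text{ at inner points}.\end{aligned}\tag{E.1}$$
The same implications hold for $\mathrm E|D_k|$.

*1) Range.* If $|\Phi_k|\le Ae^q$ at outer points, then (11) gives $|\Phi_k|\le1+A\Gamma\epsilon=A$ at inner points. By induction, $|\Phi_k|\le Ae^q$ everywhere, for every record. Property (P1) follows from (9).

*2) Forgetting.* The difference $D_n$ between two copies fed the same samples is homogeneous. By step 1, $|D_0|\le2A\epsilon^{-\sigma}V$ at outer points. Each new sample is independent of $D_n$, and $\mathrm Ep^2\ge\lambda$. Hence (16) and (E.1) give
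$$\mathrm E|D_n|\le2A\epsilon^{-\sigma}(1-\mu\lambda)^nV .$$
By (9), property (P2) holds with $K=2H$.

*3) Transients for dependent regressors.* Let the data be admissible, and let $D_k$ be homogeneous with $|D_0|\le V$. We show that $|D_k|\le\vartheta_kV$, where $\vartheta_k\le1$ depends only on the regressors and tends to zero almost surely. By (16) and (E.1), any such bound persists at later times.

Put $\lambda=\lambda_{\min}(R)/2$. By ergodicity, there is an $n$ such that almost surely infinitely many disjoint blocks of length $n$ satisfy $\sum x_ix_i^T\ge n\lambda I$. It suffices to show that each such block improves the bound by a fixed factor.

Suppose $|D|\le V$ at the start of such a block, and fix a unit vector $u$. Some $x_i$ in the block has $|x_i^Tu|\ge\sqrt\lambda$. Define the cone
$$\mathcal C(\zeta)=\{\xi\ne0:\ \big\|\xi/\|\xi\|-u\big\|\le\zeta\}.$$
For $\zeta=\frac12\sqrt{\lambda/\beta}$, (16) and (E.1) give $|D_{i+1}|\le(1-c)V$ on $\mathcal C(\zeta)$, with $c=\min\{\frac12,\mu\lambda/4\}$.

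This gain survives the next step on a narrower cone. Let $\xi\in\mathcal C(\zeta/2)$ be outer and let $t\le\zeta/4$. Then $\|\xi_t-\xi\|\le t\beta\min\{\rho\|\xi\|,h\}$. Since $h^2\beta\le\rho\beta\le1$, it follows that $\xi_t\in\mathcal C(\zeta)$ and $V(\xi_t)\ge V(\xi)/2$. These values of $t$ have mass at least $\zeta/8$ under $e^{-t}dt$. Therefore
$$|D_{i+2}|\le(1-c\zeta/16)V\quad\text{on }\mathcal C(\zeta/2),$$
where inner points are covered by (E.1). Repeating this at most $n$ times gives a factor below one on the ray through $u$ at the end of the block. The factor does not depend on $u$, which proves the claim.

*4) Bias.* For inner $\xi=ru$, put
$$\mathcal E(\xi)=\phi(\xi)-\sum_lc_l(r)\phi(\omega_lu).$$
By (10), $|\mathcal E|\le4b_0$. For the analysis only, let $\Phi_k^\circ$ start from $\phi$ and obey (13), with $\mathcal E$ added to the right side of (12). Let $w^\circ_k$ be its output (14), and let $\mathrm E_X$ denote expectation given all regressors. By admissibility and (6), induction gives
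$$\mathrm E_X\Phi_k^\circ=\phi .$$
Hence, by (8), $|\mathrm E_Xw^\circ_{k,(j)}-w_{*,(j)}|\le2Hb_0$.

Write $\Phi_k^\circ-\Phi_k=D_k+\Theta_k$. Here $D_k$ is homogeneous with outer initial values $\phi-1$, and $\Theta_k$ is the response to $\mathcal E$ with zero outer initial values. Step 3 gives $|D_k|\le2\epsilon^{-\sigma}\vartheta_kV$. Induction with (E.1) gives $|\Theta_k|\le8b_0e^q$, since at inner points the bound is $4b_0+\frac12\cdot8b_0$. By (9),
$$|w_{k,(j)}-w^\circ_{k,(j)}|\le8Hb_0+2H\vartheta_k .\tag{E.2}$$
Bounded convergence gives the bias bound $10Hb_0$.

*5) Mean-square deviation.* We show by induction that
$$\mathrm E_X|\Phi^\circ_k|^2\le(1+\rho)e^{2q}.$$
This holds at $k=0$. By Jensen's inequality and (15), the update carries it to the outer points at the next time. Since $\mathrm E_X\Phi_k^\circ=\phi$ and $2q(r)\le\rho r^2$, it implies at an outer point of norm $r$ that
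$$\mathrm E_X|\Phi^\circ_k-\phi|^2\le(1+\rho)e^{2q}-1\le\rho\,(1+r)^2e^{2hr}.\tag{E.3}$$
At an inner point,
$$(\Phi^\circ_k-\phi)(ru)=\sum_{l\ne0}c_l(r)\,(\Phi^\circ_k-\phi)(\omega_lu).$$
By (11), (E.3) and Minkowski's inequality, the conditional variance there is at most $\rho(\Gamma\epsilon)^2\le\rho$. This completes the induction.

By (9) and (E.3), the conditional standard deviation of $w^\circ_{k,(j)}$ is at most $\Gamma\sqrt\rho$. With (E.2), the limiting root-mean-square deviation of $w_{k,(j)}$ is at most $\Gamma\sqrt\rho+10Hb_0\le C\sqrt\mu$. ∎
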